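\documentclass[10pt,aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Relative-Entropy Limits in Quantum-Enhanced Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relative entropy determines how soon a receiver can notice that the transmittance of a thermal-noise optical channel has dropped from $\eta_0<1$ to $\eta_1$. Gong and Guha found that, for coherent and two-mode squeezed vacuum (TMSV) probes of fixed energy, the quantum relative entropy (QRE) diverges logarithmically as the noise vanishes. They also found that, at fixed nonzero noise, a two-mode squeezer and an ideal photon counter attain the QRE of the TMSV probe to leading order at high energy. We prove these results, with error terms, by one short argument that computes only second moments. It needs neither the formula for the QRE of Gaussian states nor the spectrum or count distribution of the postchange state. Separately, we show that the TMSV probe does not always maximize the QRE among two-mode Gaussian probes of equal energy, contrary to their conjecture.
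\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A tap on an optical link reveals itself as a sudden increase in loss, and the receiver should raise an alarm soon afterward. The standard tool is the cumulative sum test~\cite{Page}. When the mean time $\gamma$ to a false alarm is large, its latency is asymptotic to $(\ln\gamma)/S$, where $S$ is the relative entropy of the postchange data with respect to the prechange data~\cite{Lorden}. If the measurement may be chosen freely, including joint measurements on many channel uses, the quantum relative entropy (QRE) takes the place of $S$~\cite{Fanizza,John}. One therefore wants to know how large the QRE is, and whether a receiver that measures each use separately comes close to it.

We consider the lossy thermal-noise bosonic channel
\begin{equation}\label{eq:channel}
 \hat c=\sqrt{\eta_s}\,\hat a+\sqrt{1-\eta_s}\,\hat e ,
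\end{equation}
with $s=0$ before the change and $s=1$ after it. The signal $\hat a$ has mean photon number $n$, and the independent environment $\hat e$ is thermal with mean photon number $N$. The receiver may hold an idler $\hat b$ entangled with the signal.

For $N=0$, Guha \emph{et al.}~\cite{GJGB} observed that a coherent probe and a Kennedy receiver~\cite{Kennedy} give infinite relative entropy. Gong and Guha~\cite{GG}, who write $\bar n$ and $\bar n_{\rm B}$ for $n$ and $N$, treated the noisy channel. Their main result has two parts. First, the QRE grows as $\ln(1/N)$ when $N\to0$, with a larger coefficient for the two-mode squeezed vacuum (TMSV) probe than for the coherent probe. Second, a two-mode squeezer (TMS) followed by a photon-number-resolving (PNR) detector asymptotically attains the QRE of the TMSV probe when $n\to\infty$.

Their derivation is the only one we know. It starts from the general formula for the QRE of Gaussian states~\cite{Wilde} and diagonalizes both output covariance matrices, which gives a closed form involving nested radicals. The relative entropy of the counts is computed separately. The limits are then taken in these expressions and compared.

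We show that none of these closed forms is needed. The receiver makes the prechange state thermal, and the logarithm of a thermal state is affine in the photon number. Hence the QRE and the relative entropy of the counts share an energy term, and crude bounds suffice for everything else. The setting of the squeezer is needed only up to a relative error $N/(n+1)$, which is small in both limits. The same estimate thus covers both probes and both limits, and it explains why one detector is enough.

The ingredients have been used before. Undoing a squeezer and counting photons goes back to Yurke, McCall, and Klauder~\cite{Yurke}, and has been applied to thermal channels in Refs.~\cite{Pereira,Gong}. Ortolano and Pirandola~\cite{Ortolano} use mode operators, as we do, to show that the counted mode approaches the environment at high energy. De Palma and Borregaard~\cite{DePalma} use the familiar splitting of the QRE into energy and entropy to study quantum illumination. Our contribution is to combine these devices into a proof in which no postchange entropy is evaluated.

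Section~\ref{sec:statement} defines the transceivers and states the theorem, and Sec.~\ref{sec:proof} contains its entire proof. Section~\ref{sec:conj}, on which that proof does not depend, gives a counterexample to the conjecture of Ref.~\cite{GG} that the TMSV state is the best two-mode Gaussian probe. We do not revisit the numerical study of joint communication and detection in that paper.

\section{Relative entropies of TMSV and coherent-state transceivers}\label{sec:statement}

Throughout, $0\le\eta_1<\eta_0<1$ are fixed, $n>0$, and
\begin{equation}
 \delta=(\sqrt{\eta_0}-\sqrt{\eta_1})^2 .
\end{equation}
For received states $\hat\sigma_s$, the QRE is $D=\Tr\hat\sigma_1(\ln\hat\sigma_1-\ln\hat\sigma_0)$. For count distributions $P_s$, the relative entropy is $S=\sum_kP_1(k)\ln[P_1(k)/P_0(k)]$. The PNR detectors are ideal.

\textit{Coherent-state transceiver.} The probe is $|\sqrt n\rangle$. The Kennedy receiver displaces the output by $-\sqrt{\eta_0n}$ and counts photons. We write $D_{\rm coh}$ and $S_{\rm coh}$ for the two relative entropies.

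\textit{TMSV transceiver.} The probe is the zero-mean Gaussian state with $\av{\hat a^\dagger\hat a}=\av{\hat b^\dagger\hat b}=n$, $\av{\hat a\hat b}=\sqrt{n(n+1)}$, and $\av{\hat a^2}=\av{\hat b^2}=\av{\hat a^\dagger\hat b}=0$. The receiver applies a TMS with output modes
\begin{equation}\label{eq:TMS}
 \hat A=\frac{\hat c-t\hat b^\dagger}{\sqrt{1-t^2}},\qquad
 \hat B=\frac{\hat b-t\hat c^\dagger}{\sqrt{1-t^2}} .
\end{equation}
As in Ref.~\cite{GG}, $t\in(-1,1)$ is chosen to make the prechange covariance matrix diagonal. The receiver counts the photons in $\hat A$ and discards $\hat B$. We write $D_{\rm TMSV}$ and $S_{\rm TMSV}$; the latter is called $S^{(\infty)}_{\rm TMSV,PNR}$ in Ref.~\cite{GG}.

\begin{theorem}\label{thm}
Let $R$ stand for either $D$ or $S$.

(a) For fixed $n>0$, as $N\to0^+$,
\begin{align}
 R_{\rm coh}&=\delta n\ln\frac1N+O(1),\label{eq:a1}\\
 R_{\rm TMSV}&=\frac{\delta n(n+1)}{1+n(1-\eta_0)}\ln\frac1N+O(1).\label{eq:a2}
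\end{align}

(b) For fixed $N>0$, as $n\to\infty$,
\begin{align}
 R_{\rm coh}&=\delta n\ln\Big(1+\frac1{(1-\eta_0)N}\Big)+O(\ln n),\label{eq:b1}\\
 R_{\rm TMSV}&=\frac{\delta n}{1-\eta_0}\ln\Big(1+\frac1N\Big)+O(\ln n).\label{eq:b2}
\end{align}

(c) For $N=0$ all four quantities are infinite, even if the detector reports only whether a photon arrived.
\end{theorem}

The implied constants depend only on the parameters held fixed. Taking ratios gives
\begin{align}
 \lim_{N\to0}\frac{D_{\rm TMSV}}{D_{\rm coh}}&=\frac{1+n}{1+n(1-\eta_0)}>1,\\
 \lim_{n\to\infty}\frac{S_{\rm TMSV}}{D_{\rm TMSV}}&=\lim_{N\to0}\frac{S_{\rm TMSV}}{D_{\rm TMSV}}=1 .
\end{align}
The theorem therefore contains Eqs.~(1)--(6) of Ref.~\cite{GG} and its pure-loss statements. Equation~(2) there is printed with $1+\eta_0$ in the denominator; this is a misprint for $1-\eta_0$, as Eqs.~(1) and (3) there confirm. The theorem also shows that the Kennedy receiver attains $D_{\rm coh}$ to leading order in both limits, which Ref.~\cite{GG} observed numerically for large $n$.

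\section{Attainment of the QRE by photon counting}\label{sec:proof}

We use two general facts. The QRE is invariant under unitaries and does not increase under a measurement, so $S\le D$~\cite{Lindblad,Uhlmann}. A zero-mean Gaussian state is determined by its second moments, and it stays Gaussian under \eqref{eq:channel} and \eqref{eq:TMS}~\cite{Weedbrook}.

\subsection{Reduction to mean photon numbers}

Let $\hat\tau_x=\sum_k x^k(1+x)^{-k-1}|k\rangle\langle k|$ be the thermal state with mean photon number $x$. If $x>0$ and $\hat\rho$ is any state with mean photon number $y$, then $-\Tr\hat\rho\ln\hat\tau_x$ equals
\begin{equation}\label{eq:ell}
 \ell(y,x)=y\ln(1+1/x)+\ln(1+x).
\end{equation}
Note that $\ell(y,x)\le y/x+\ln(1+x)$.

\begin{lemma}\label{lem:sandwich}
Let $q_0,q_1,p_0,p_1\in(0,\infty)$. Suppose that the prechange state is $\hat\tau_{q_0}\otimes\hat\tau_{p_0}$, that the postchange state has mean photon numbers $q_1,p_1$, and that the first mode is counted. Then, with $L=\ell(q_1,q_0)$,
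\begin{equation}\label{eq:sandwich}
 L-\ell(q_1,q_1)\le S\le D\le L+\ell(p_1,p_0).
\end{equation}
If there is no second mode, the last term is omitted.
\end{lemma}

\begin{proof}
Let $H$ denote Shannon or von Neumann entropy, which is finite at finite energy. By \eqref{eq:ell},
\begin{equation}\label{eq:split}
 S=L-H(P_1),\quad D=L+\ell(p_1,p_0)-H(\hat\sigma_1).
\end{equation}
Now $H(\hat\sigma_1)\ge0$. Also $H(P_1)\le\ell(q_1,q_1)$, because the difference is the relative entropy of $P_1$ with respect to the geometric distribution with the same mean.
\end{proof}

\subsection{Mean photon numbers at the receivers}

After the Kennedy displacement, the state is $\hat\tau_{(1-\eta_s)N}$ displaced by $(\sqrt{\eta_s}-\sqrt{\eta_0})\sqrt n$. It is thermal for $s=0$, and its mean photon numbers are
\begin{equation}\label{eq:cohmeans}
 q_0=(1-\eta_0)N,\qquad q_1=\delta n+(1-\eta_1)N .
\end{equation}
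The TMS has nearly the same effect, up to a gain.

\begin{lemma}\label{lem:means}
For $n>0$ and $N\ge0$, the setting of the TMS is unique and satisfies
\begin{equation}\label{eq:theta}
 t=\theta\sqrt{\frac{\eta_0n}{n+1}},\qquad 0\le1-\theta\le\frac N{n+1}.
\end{equation}
The modes $\hat A$ and $\hat B$ have mean photon numbers
\begin{align}
 q_s&=\frac{n(\sqrt{\eta_s}-\theta\sqrt{\eta_0})^2+(1-\eta_s)N}{1-t^2},\label{eq:q}\\
 p_s&=q_s+(1-\eta_s)(n-N),\label{eq:p}
\end{align}
and their prechange state is $\hat\tau_{q_0}\otimes\hat\tau_{p_0}$.
\end{lemma}

\begin{proof}
Put $u=\sqrt{\eta_sn}$, $v=\sqrt{n+1}$, and $N_s=(1-\eta_s)N$. By \eqref{eq:channel}, $\av{\hat c^\dagger\hat c}=u^2+N_s$, $\av{\hat b\hat b^\dagger}=v^2$, and $\av{\hat c\hat b}=uv$, while $\av{\hat c^2}=\av{\hat b^2}=\av{\hat c^\dagger\hat b}=0$. Expanding \eqref{eq:TMS} gives $\av{\hat A^2}=\av{\hat B^2}=\av{\hat A^\dagger\hat B}=0$ and
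\begin{align}
 (1-t^2)\av{\hat A^\dagger\hat A}&=(u-tv)^2+N_s,\label{eq:AA}\\
 (1-t^2)\av{\hat A\hat B}&=(u-tv)(v-tu)-tN_s.\label{eq:AB}
\end{align}
With $t$ written as in \eqref{eq:theta}, Eq.~\eqref{eq:AA} is \eqref{eq:q}. The identity $\hat B^\dagger\hat B-\hat A^\dagger\hat A=\hat b^\dagger\hat b-\hat c^\dagger\hat c$ gives \eqref{eq:p}.

The prechange covariance matrix is diagonal exactly when \eqref{eq:AB} vanishes for $s=0$. The Gaussian prechange state is then $\hat\tau_{q_0}\otimes\hat\tau_{p_0}$. In terms of $\theta$ the condition reads
\begin{equation}
 (1-\theta)(n+1-\theta\eta_0n)=\theta(1-\eta_0)N .
\end{equation}
Comparing the two sides at $\theta=0$ and $\theta=1$ shows that there is a root in $(0,1]$. At this root the second factor on the left is at least $(1-\eta_0)(n+1)$, which gives the bound in \eqref{eq:theta}. The two roots of \eqref{eq:AB} in $t$ have product $1$, so only one lies in $(-1,1)$.
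\end{proof}

\subsection{The low-noise and high-energy limits}

\begin{proof}[Proof of Theorem~\ref{thm}]
(a) For the TMSV probe, $\theta=1+O(N)$, so $(1-t^2)^{-1}=G+O(N)$ with $G=(n+1)/[1+n(1-\eta_0)]$. Hence
\[
 q_0=G(1-\eta_0)N+O(N^2),\qquad q_1=G\delta n+O(N).
\]
Moreover $p_0\to(1-\eta_0)n>0$ and $p_1$ is bounded. Both correction terms in \eqref{eq:sandwich} are therefore $O(1)$, while $L=G\delta n\ln(1/N)+O(1)$. This proves \eqref{eq:a2}. The means \eqref{eq:cohmeans} have the same form with $G=1$, which proves \eqref{eq:a1}.

(b) Now $\theta=1+O(1/n)$ and $t^2=\eta_0+O(1/n)$. Hence
\[
 q_0=N+O(1/n),\qquad q_1=\frac{\delta n}{1-\eta_0}+O(1).
\]
Moreover $p_0=(1-\eta_0)n+O(1)$ and $p_1=O(n)$. Since $\ell(y,x)\le y/x+\ln(1+x)$, both correction terms in \eqref{eq:sandwich} are $O(\ln n)$, while $L=q_1\ln(1+1/N)+O(1)$. This proves \eqref{eq:b2}. Inserting \eqref{eq:cohmeans} in \eqref{eq:sandwich} proves \eqref{eq:b1}.

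(c) If $N=0$, then $\theta=1$, and $q_0=0<q_1$ for both probes. A click is impossible before the change and has positive probability after it, so $D\ge S=\infty$.
\end{proof}

\section{Limits to the optimality of the TMSV state}\label{sec:conj}

Conjecture~1 of Ref.~\cite{GG} asserts that no two-mode Gaussian probe has a larger QRE than the TMSV state of the same photon number. It is reduced there to an unproved Condition~1, which asserts that moving energy from two-mode squeezing into displacement never increases the QRE. With energy measured in the signal mode, the condition is true and the conjecture is false.

\begin{proposition}\label{prop}
(a) Let $N>0$. Every displaced TMSV probe whose signal has mean photon number at most $n$ has QRE at most $D_{\rm TMSV}$.

(b) Let $D_{\rm sq}$ be the QRE when the signal and the idler are independent single-mode squeezed vacua, each with mean photon number $n$. Then
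\begin{equation}\label{eq:counter}
 \lim_{n=N\to0^+}\frac{D_{\rm sq}}{D_{\rm TMSV}}=\frac{(\sqrt{\eta_0}+\sqrt{\eta_1})^2}{2}.
\end{equation}
\end{proposition}

The proof is in the Appendix. The limit \eqref{eq:counter} exceeds $1$ whenever $\sqrt{\eta_0}+\sqrt{\eta_1}>\sqrt2$. It is about $1.70$ for the values $\eta_0=0.9$ and $\eta_1=0.8$ used in Ref.~\cite{GG}. The conjecture thus fails at these transmittances when $n=N$ is sufficiently small. The reduction in Ref.~\cite{GG} breaks down where it treats every pure two-mode Gaussian state as a displaced TMSV state, which leaves out squeezing of the signal alone. Theorem~\ref{thm} is unaffected.

\section{Conclusion}

For coherent and TMSV probes with $0\le\eta_1<\eta_0<1$, the QRE and the relative entropy of the counts have the same leading term $q_1\ln(1+1/q_0)$, where $q_0$ and $q_1$ are the mean counts before and after the change. This holds at fixed signal energy as the noise vanishes, and at fixed nonzero noise as the signal energy grows. The limits of Gong and Guha follow by estimating these two means. Which Gaussian probe is best at given finite parameters remains open; Proposition~\ref{prop} shows that it is not always the TMSV state.

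\begin{thebibliography}{99}
\bibitem{Page} E.~S. Page, Continuous inspection schemes, Biometrika \textbf{41}, 100 (1954).
\bibitem{Lorden} G.~Lorden, Procedures for reacting to a change in distribution, Ann. Math. Stat. \textbf{42}, 1897 (1971).
\bibitem{Fanizza} M.~Fanizza, C.~Hirche, and J.~Calsamiglia, Ultimate limits for quickest quantum change-point detection, Phys. Rev. Lett. \textbf{131}, 020602 (2023).
\bibitem{John} T.~C. John, C.~N. Gagatsos, and B.~A. Bash, Fundamental limits of quickest change-point detection with continuous-variable quantum states, arXiv:2504.16259.
\bibitem{GJGB} S.~Guha, T.~C. John, Z.~Gong, and P.~Basu, Quantum-enhanced quickest change detection of transmission loss, arXiv:2503.12276.
\bibitem{Kennedy} R.~S. Kennedy, MIT Research Laboratory of Electronics Quarterly Progress Report \textbf{108}, 219 (1973).
\bibitem{GG} Z.~Gong and S.~Guha, Quantum-enhanced change detection and joint communication-detection, arXiv:2504.17237.
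\bibitem{Wilde} M.~M. Wilde, M.~Tomamichel, S.~Lloyd, and M.~Berta, Gaussian hypothesis testing and quantum illumination, Phys. Rev. Lett. \textbf{119}, 120501 (2017).
\bibitem{Yurke} B.~Yurke, S.~L. McCall, and J.~R. Klauder, SU(2) and SU(1,1) interferometers, Phys. Rev. A \textbf{33}, 4033 (1986).
\bibitem{Pereira} J.~L. Pereira, Q.~Zhuang, and S.~Pirandola, Optimal environment localization, arXiv:2009.10094.
\bibitem{Gong} Z.~Gong, N.~Rodriguez, C.~N. Gagatsos, S.~Guha, and B.~A. Bash, Quantum-enhanced transmittance sensing, IEEE J. Sel. Top. Signal Process. \textbf{17}, 473 (2023).
\bibitem{Ortolano} G.~Ortolano and S.~Pirandola, Non-entangling capacity of the thermal-loss channel, arXiv:2612.38743, Sec.~IV\,A.
\bibitem{DePalma} G.~De Palma and J.~Borregaard, The minimum error probability of quantum illumination, arXiv:1802.02158.
\bibitem{Lindblad} G.~Lindblad, Completely positive maps and entropy inequalities, Commun. Math. Phys. \textbf{40}, 147 (1975).
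\bibitem{Uhlmann} A.~Uhlmann, Relative entropy and the Wigner-Yanase-Dyson-Lieb concavity in an interpolation theory, Commun. Math. Phys. \textbf{54}, 21 (1977).
\bibitem{Weedbrook} C.~Weedbrook, S.~Pirandola, R.~Garc\'ia-Patr\'on, N.~J. Cerf, T.~C. Ralph, J.~H. Shapiro, and S.~Lloyd, Gaussian quantum information, Rev. Mod. Phys. \textbf{84}, 621 (2012).
\bibitem{Leditzky} F.~Leditzky, E.~Kaur, N.~Datta, and M.~M. Wilde, Approaches for approximate additivity of the Holevo information of quantum channels, Phys. Rev. A \textbf{97}, 012332 (2018).
\end{thebibliography}

\appendix
\section{QRE of displaced TMSV and single-mode squeezed states}

\subsection{Displaced TMSV input: proof of Proposition~\ref{prop}(a)}

Take a TMSV state with $m\le n$ photons per mode and displace its signal by $\alpha$, where $m+|\alpha|^2\le n$. Call the resulting QRE $F(m,\alpha)$. A displacement of the idler does not affect it. We first show that
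\begin{equation}\label{eq:affine}
 F(m,\alpha)=F(m,0)+K_m|\alpha|^2,\qquad K_m\ge0 .
\end{equation}

For $m>0$, displace the channel output by $-\sqrt{\eta_0}\,\alpha$ and apply the TMS of Lemma~\ref{lem:means} with $m$ in place of $n$. The prechange state is $\hat\tau_{q_0}\otimes\hat\tau_{p_0}$ for every $\alpha$. Here $q_0>0$ by \eqref{eq:q}. Also $p_0>0$, since $t>0$ and expanding \eqref{eq:TMS} gives
\begin{align*}
 (1-t^2)p_0&=\big(\sqrt m-t\sqrt{\eta_0(m+1)}\big)^2\\
 &\quad+t^2(1-\eta_0)(N+1).
\end{align*}
The postchange state is the zero-mean state obtained for $\alpha=0$, displaced in each mode by an amount whose modulus is proportional to $|\alpha|$. Its entropy is thus independent of $\alpha$, and its mean photon numbers increase by fixed nonnegative multiples of $|\alpha|^2$. Now \eqref{eq:split} gives \eqref{eq:affine}. For $m=0$ the same argument applies without the idler and the TMS.

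Next we prepare displaced probes from the TMSV probe by acting on the idler, a standard device for channel divergences (see, e.g., Ref.~\cite{Leditzky}). The TMSV state with $n$ photons per mode is proportional to $\exp(\lambda_n\hat a^\dagger\hat b^\dagger)|0,0\rangle$, where $\lambda_n=\sqrt{n/(n+1)}$. Mix the idler with vacuum on a beam splitter of transmittance $T=\lambda_m^2/\lambda_n^2$, and heterodyne the reflected mode. Outcome $z$ leaves a state proportional to
\[
 \exp\big(\lambda_m\hat a^\dagger\hat b^\dagger+\lambda_n\sqrt{1-T}\,z^*\hat a^\dagger\big)|0,0\rangle .
\]
This is a displaced TMSV state with parameter $m$; let $\alpha_z$ be its signal displacement. The average state of the signal is unchanged, so $m+\mathbb E|\alpha_z|^2=n$.

This operation commutes with the channel, so the receiver can perform it, and $z$ has the same distribution before and after the change. The QRE of the resulting classical-quantum states is therefore $\mathbb E\,F(m,\alpha_z)$. The QRE does not increase under a quantum operation, including one with a continuous classical output~\cite{Uhlmann}. Together with \eqref{eq:affine}, this gives
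\[
 D_{\rm TMSV}\ge F(m,0)+K_m(n-m)\ge F(m,\alpha).
\]

\subsection{Squeezed-vacuum input: proof of Proposition~\ref{prop}(b)}

Let $N=n$. For $0\le x<1$, let $\hat\omega_x$ be the zero-mean one-mode Gaussian state with
\[
 \av{\hat c^\dagger\hat c}=n,\qquad \av{\hat c^2}=x\sqrt{n(n+1)} .
\]
With a suitable choice of phase, the squeezed-vacuum signal has $\av{\hat a^2}=\sqrt{n(n+1)}$ and leaves the channel as $\hat\omega_{\eta_s}$. Its independent idler contributes nothing to the QRE. For the TMSV probe, the second moments show that the modes $(\hat c+\hat b)/\sqrt2$ and $i(\hat c-\hat b)/\sqrt2$ are in the state $\hat\omega_{\sqrt{\eta_s}}\otimes\hat\omega_{\sqrt{\eta_s}}$. Hence
\begin{equation}\label{eq:two}
\begin{aligned}
 D_{\rm sq}&=D(\hat\omega_{\eta_1}\|\hat\omega_{\eta_0}),\\
 D_{\rm TMSV}&=2D(\hat\omega_{\sqrt{\eta_1}}\|\hat\omega_{\sqrt{\eta_0}}).
\end{aligned}
\end{equation}

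Fix $x,y\in[0,1)$ and let $n\to0$. The state $\hat\omega_x$ is thermal in the mode $\hat C=(\hat c-t\hat c^\dagger)/\sqrt{1-t^2}$ when $\av{\hat C^2}=0$, that is, when
\[
 (1+t^2)\,x\sqrt{n(n+1)}=t(2n+1).
\]
The root in $[0,1)$ is $t=x\sqrt n+O(n^{3/2})$. In the state $\hat\omega_y$, the mean photon number of this mode is
\begin{align*}
 k_{yx}&=\frac{n-2ty\sqrt{n(n+1)}+t^2(n+1)}{1-t^2}\\
 &=(1-2xy+x^2)\,n+O(n^2).
\end{align*}
In particular, $\hat\omega_x$ is unitarily equivalent to the thermal state with mean $k_{xx}=(1-x^2)n+O(n^2)$, and likewise for $y$. By \eqref{eq:ell},
\begin{align*}
 D(\hat\omega_y\|\hat\omega_x)&=\ell(k_{yx},k_{xx})-\ell(k_{yy},k_{yy})\\
 &=(x-y)^2\,n\ln(1/n)+O(n).
\end{align*}
Substituting in \eqref{eq:two} gives $D_{\rm sq}/D_{\rm TMSV}\to(\eta_0-\eta_1)^2/(2\delta)$, which is \eqref{eq:counter}.

\end{document}
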